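\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Converting between randomized response histograms\\ with exponentially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized response functions form a monoid without inverses, so a report collected under one protocol often cannot be turned into a report of another. We ask whether this becomes possible once $N$ reports are aggregated into the histogram of all co-occurrences. We consider independent randomized response on $D$ binary columns, with parameters in $(0,1)$. For fixed $D$, the histogram of one protocol can be converted into that of a different one, with a worst-case total variation error below every power of $1/N$, if and only if the first has a strictly smaller estimator variance on both values of a bit. When this holds but single reports cannot be converted, we determine the exponent of the best error up to a factor $O(D)$: for $N\ge C^D$, the error lies between $\exp(-CDN/V^D)$ and $\exp(-\kappa N/V^D)$. The base $V$ is explicit, and $C,\kappa$ depend only on the two protocols.
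\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP) lets an analyst study a population without seeing the true answer of any of its members. Its basic tool is randomized response~\cite{Warner}, in which a 0 is reported as a 1 with probability $p$ and a 1 with probability $q$. Many protocols apply it independently to the bits of an encoded record~\cite{Rappor,Wang}. The parameters have to be chosen before the collection, and different criteria lead to different choices.

For joint frequencies, Carette~\cite{Carette} studied the counts of all co-occurrences in the perturbed dataset, called the Perturbed Multi-Dimensional Histogram (PMDH). That work gives an unbiased estimator of the true counts, its covariance matrix, and a normal approximation. It also remarks in passing that randomized response functions can be composed but not inverted.

These two observations raise a question. An analyst holds the PMDH collected with parameters $(p,q)$. Can she produce the PMDH that would have been collected with $(p',q')$? If the second protocol is the first followed by a further randomized response, she can perturb each report again. Otherwise that further step would need a negative probability, and an exact conversion is impossible. However, she only has to reproduce a histogram, and an approximate conversion may still exist.

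The size of the error is what matters. It enters the parameter $\delta$ of any privacy guarantee transferred from one protocol to the other, and $\delta$ should be far below $1/N$. A conversion that goes through the normal approximation inherits the error of that approximation, typically of order $N^{-1/2}$.

In this paper, we show that the negative probabilities can be used as they stand. If the first protocol has strictly smaller variances, the signs cancel on the histogram and the error is exponentially small in $N$. Otherwise the error between distinct protocols is at least $N^{-1/2-o(1)}$. Our main result gives the exponent as a function of the number $D$ of columns, up to a factor $O(D)$, when $N\ge C^D$. We also show that exponentially many users are needed whenever single reports cannot be converted.

\section{Background and notations}

As in~\cite{Carette}, random variables and random functions are set in boldface. The constants $C$ (large) and $\kappa$ (small) may change from line to line. They depend only on $p,q,p',q'$ unless stated otherwise.

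\begin{table}[h!]
\centering
\begin{tabular}{lll}
$N,D$ & numbers of users and of columns & section~\ref{sec-hist}\\
$\sK,\sL,\sA$ & source, target and quotient on one column & equation~\eqref{eq-mat}\\
$K,L,A$ & their $D$-th tensor powers & section~\ref{sec-hist}\\
$v_x,v'_x,\lambda$ & estimator variances and their largest ratio & equation~\eqref{eq-lambda}\\
$t,c,c'$ & true, source and target histograms & section~\ref{sec-hist}\\
$\Delta_{N,D}$ & conversion error & definition~\ref{def-delta}\\
$V$ & base of the exponent & equation~\eqref{eq-V}\\
$T$ & signed converter & equation~\eqref{eq-T}
\end{tabular}
\caption{Notation}
\end{table}

\subsection{Quotients of randomized responses}

We fix $0<p<q<1$ and $0<p'<q'<1$. The source $\R_{p,q}$, the target $\R_{p',q'}$ and their \emph{quotient} are represented by
\begin{equation}\label{eq-mat}
\sK=\begin{pmatrix}1-p&p\\1-q&q\end{pmatrix},\qquad
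\sL=\begin{pmatrix}1-p'&p'\\1-q'&q'\end{pmatrix},\qquad
\sA=\sK^{-1}\sL=\begin{pmatrix}1-a&a\\1-b&b\end{pmatrix}.
\end{equation}
Rows and columns are indexed by $0,1$, and
\[
a=\frac{p'q-pq'}{q-p},\qquad b=a+\frac{q'-p'}{q-p}.
\]
The target is a post-processing of the source exactly when $\sA$ has no negative entry.

From a report $y$, the true bit $x$ is estimated without bias by $(y-p)/(q-p)$. We denote the variance of this estimator by $v_x$, and that of its analogue for the target by $v'_x$:
\begin{equation}\label{eq-lambda}
v_0=\frac{p(1-p)}{(q-p)^2},\qquad v_1=\frac{q(1-q)}{(q-p)^2},\qquad
\lambda=\max\left(\frac{v_0}{v'_0},\frac{v_1}{v'_1}\right).
\end{equation}

\subsection{Histograms and conversion error}\label{sec-hist}

A dataset has $N$ rows in $\{0,1\}^D$, and all its bits are perturbed independently. Whole rows are therefore perturbed by $K=\sK^{\otimes D}$ or $L=\sL^{\otimes D}$, and $A=\sA^{\otimes D}$ satisfies $KA=L$.

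By inclusion--exclusion, the PMDH carries the same information as the number of reports equal to each word of $\{0,1\}^D$~\cite[Appendix A]{Carette}. We use this representation, which is also what a shuffler would reveal. For a true histogram $t$, let $P_t$ and $Q_t$ be the laws of the source and target histograms.

\begin{definition}\label{def-delta}
A \emph{converter} is a stochastic matrix $S$ from source histograms to target histograms. The \emph{conversion error} is
\[
\Delta_{N,D}=\min_S\,\max_t\ \tfrac12\|P_tS-Q_t\|_1 .
\]
\end{definition}

This is a deficiency in the sense of Le Cam. Applying a converter shows that if releasing the source histogram is $(\eps,\delta)$-differentially private, then releasing the target histogram is private with parameters
\begin{equation}\label{eq-dp}
\big(\eps,\ \delta+(1+e^\eps)\Delta_{N,D}\big).
\end{equation}

\subsection{Previous work}

Exact post-processing is the order of Blackwell~\cite{Blackwell}. The condition $\lambda\le1$ is the weaker \emph{less noisy} order of K\"orner and Marton~\cite{KM}, by the $\chi^2$ criterion of Makur and Polyanskiy~\cite{MP}. Le Cam's theory of Gaussian limits~\cite{LeCam} leads one to expect that this order decides whether the error tends to zero. Our subject is the size of the error, which a Gaussian limit does not determine.

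In the shuffle model, the reductions of Balle \emph{et al.}~\cite{Balle} and Feldman \emph{et al.}~\cite{FMT} decompose each report with non-negative weights. Shvets~\cite{Shvets} computed leading terms of the deficiency incurred when a shuffled histogram is replaced by a statistic, for finite families of hypotheses. To our knowledge, exponentially small errors beyond the Blackwell order have not been obtained for these histograms.

We borrow several techniques. Lou, Bresler and Pananjady~\cite{LBP} obtain reductions between location models by truncating a signed kernel, and our converter has that form. Near-positivity of long convolutions of signed measures is a classical theme~\cite{DSC}. Lemma~\ref{lem-per} is a signed variant of McCullagh's permanent approximation~\cite{McC}. Li~\cite{Li} has a version for small row and column norms, a related diagram expansion appears in~\cite{Extremal}, and our treatment of the high-order terms follows Han and Niles-Weed~\cite{HNW}. Lower bounds through complex interpolation are familiar from population recovery~\cite{PSW}.

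\section{Conversion of Multi-Dimensional Histograms}

\subsection{When the error is negligible}

\begin{theorem}\label{theo-regimes}
Let $(p,q)\ne(p',q')$, fix $D\ge1$ and let $N\to\infty$.
\begin{enumerate}
\item If $\sA$ has no negative entry, then $\Delta_{N,D}=0$.
\item If $\sA$ has a negative entry and $\lambda<1$, then $\Delta_{N,D}=e^{-\Theta(N)}$.
\item If $\lambda\ge1$, then $\Delta_{N,D}\ge N^{-1/2-o(1)}$. If $\lambda>1$, then $\liminf\Delta_{N,D}>0$.
\end{enumerate}
\end{theorem}

The first item is obtained by applying $A$ to each report. The second follows from Theorem~\ref{theo-main} below, and the third is proved in Appendix~\ref{app-poly}. In particular, an error that decays faster than every power of $1/N$ is automatically exponentially small.

\subsection{Dependence on the number of columns}

We define $V=\max(V_1,V_2,V_3)$, where, with $x,y,z$ ranging over $\{0,1\}$,
\begin{equation}\label{eq-V}
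V_1=\max_{x,y,z}\frac{|\sA(y,z)|}{\sL(x,z)},\qquad
V_2=\max_{x,y}\sum_z\frac{\sA(y,z)^2}{\sL(x,z)},\qquad
V_3=\max_{x,z}\sum_y\frac{\sK(x,y)\sA(y,z)^2}{\sL(x,z)^2}.
\end{equation}
We have $V\ge V_1>1$, since the two rows of $\sL$ are different averages of the rows of $\sA$.

\begin{theorem}\label{theo-main}
Assume that $\lambda<1$ and that $\sA$ has a negative entry. There are $C,\kappa>0$, depending only on $p,q,p',q'$, such that for all $D\ge1$ and $N\ge C^D$,
\[
\exp\left(-\frac{CDN}{V^D}\right)\ \le\ \Delta_{N,D}\ \le\ \exp\left(-\frac{\kappa N}{V^D}\right).
\]
\end{theorem}

The upper bound is proved in Appendices~\ref{app-quot} to~\ref{app-upper}. The lower bound, which applies to every converter, is proved in Appendix~\ref{app-lower}. A restriction of the form $N\ge C^D$ cannot be avoided.

\begin{theorem}\label{theo-few}
Assume that $\sA$ has a negative entry, and let $h<\max_{x\ne x'}\KL\big(\sL(x,\cdot)\,\|\,\sL(x',\cdot)\big)$. If $D\to\infty$ with $1\le N\le e^{hD}$, then $\liminf\Delta_{N,D}\ge\Delta_{1,1}>0$.
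\end{theorem}

The proof is given in Appendix~\ref{app-few}.

\subsection{The converter}\label{sec-conv}

We treat $A$ as if it were a stochastic matrix. With one indeterminate $\zeta(z)$ for each word $z$, we define $T$ by
\begin{equation}\label{eq-T}
\sum_{c'}T(c,c')\,\zeta^{c'}=\prod_y\big((A\zeta)(y)\big)^{c(y)},\qquad \zeta^{c'}=\prod_z\zeta(z)^{c'(z)}.
\end{equation}
The rows of $T$ sum to 1. Averaging over the independent reports and using $KA=L$ gives $P_tT=Q_t$ for every $t$.

On input $c$, the converter samples from the positive part $T_+(c,\cdot)$ of the row, normalized to total mass 1. This changes the row by $2\|T_-(c,\cdot)\|_1$ in $\ell_1$ norm, where $T_-$ is the negative part. Hence
\begin{equation}\label{eq-neg}
\Delta_{N,D}\le\max_t\ \mathbb E_{\mathbf c\sim P_t}\|T_-(\mathbf c,\cdot)\|_1 .
\end{equation}
For fixed $D$, a row of $T$ can be computed in polynomially many arithmetic operations.

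The covariance formulas of~\cite{Carette} indicate when a row should be nearly positive. The formal variance of $\sum_zc'(z)f(z)$ under $T(c,\cdot)$ is
\[
\sum_yc(y)\big[(Af^2)(y)-(Af)(y)^2\big].
\]
This is the difference between the covariance forms of the target and source estimators, both evaluated at the estimate $cK^{-1}$ of the true histogram. The main step of our proof shows that this difference stays positive under all deviations, of both histograms, whose relative entropy is below $\kappa/V^D$.

\section{Examples and discussion}

Take the source $(p,q)=(0.1,0.8)$ used in the experiments of~\cite{Carette}, and the target $(p',q')=(0.02,0.3)$. The largest likelihood ratio of a reported bit is 8 for the source and 15 for the target. The target thus has the \emph{weaker} local guarantee, and cannot be obtained by adding noise to each report. Indeed $(a,b)=(-0.02,0.38)$.

Nevertheless $\lambda=36/49$, and Theorem~\ref{theo-main} applies with $V=37$. For one column with $k$ positive reports, the converter uses the positive coefficients of
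\[
(1.02-0.02\,\zeta)^{N-k}(0.62+0.38\,\zeta)^k .
\]
By~\eqref{eq-dp}, the target histogram is as private as the source histogram, up to an exponentially small addition to $\delta$.

On the all-zero dataset, the rarest cell of the target histogram is empty with probability $(1-50^{-D})^N$. For large $D$, the conversion error $\exp(-\kappa N/37^D)$ is far smaller. The converter therefore reproduces even events in which whole cells are empty, where a normal approximation says nothing.

Table~\ref{tab-ex} shows that each term of~\eqref{eq-V} can be the largest. The term $V_1$ measures the effect of one report on the estimated size of one target cell, and $V_2$ its effect on the whole target histogram. The term $V_3$ measures the ordinary fluctuations of the estimated size of a cell.

\begin{table}[h!]
\centering
\begin{tabular}{llrrr}
$(p,q)$ & $(p',q')$ & $V_1$ & $V_2$ & $V_3$\\ \hline
$(0.99,\,0.995)$ & $(0.00089,\,0.000945)$ & 11.24 & 1.13 & 2.51\\
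$(0.5,\,0.99)$ & $(0.445,\,0.8909)$ & 9.26 & 9.35 & 2.05\\
$(0.1,\,0.8)$ & $(0.02,\,0.3)$ & 19.00 & 7.61 & 37.00
\end{tabular}
\caption{Three pairs with $\lambda<1$ and $a<0$. The values of $V_1,V_2,V_3$ are rounded.\label{tab-ex}}
\end{table}

\section{Conclusion}

For independent randomized response on binary columns, a protocol with strictly smaller variances can imitate a noisier one on the level of histograms with exponentially small error, even when it cannot do so report by report. In that case, and for $N\ge C^D$, the best exponent is $N/V^D$ up to a factor $O(D)$.

We have not closed that factor, nor found the smallest base $C$ for which $C^D$ users suffice. For $\lambda=1$ we prove only a lower bound. It would also be useful to know how many users are needed when only low-order co-occurrences have to be reproduced.

\appendix

\section{Properties of the quotient}\label{app-quot}

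We write $R=V^D$. The rows $K_x$ and $L_x$ are viewed as probability measures, $K_x\psi$ denotes an expectation, and $\|\psi\|_x^2=K_x\psi^2$. Note that $A\one=\one$ and $K_xA\phi=L_x\phi$.

\begin{lemma}\label{lem-quot}
Assume $\lambda\le1$. For all words $x,x',z$ and real functions $\phi,\psi$,
\begin{gather}
\Var_{K_x}(A\phi)\le\lambda\Var_{L_x}\phi,\qquad \|A\phi\|_x^2\le L_x\phi^2,\label{eq-contr}\\
\|A\phi\|_\infty\le R\,L_x|\phi|,\qquad \|A\phi\|_\infty^2\le R\,L_x\phi^2,\label{eq-sup}\\
\|A(\cdot,z)\|_x^2\le R\,L(x,z)L(x',z),\qquad \|A(\phi\psi)\|_x^2\le R\,(L_x\phi^2)(L_{x'}\psi^2).\label{eq-cross}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $\sA$ maps the estimator $(z-p')/(q'-p')$ to $(y-p)/(q-p)$, because both are unbiased and $\sK$ is invertible. For column sets $\mathcal I$, the products $\prod_{i\in\mathcal I}\big(\frac{z_i-p'}{q'-p'}-x_i\big)$ form an orthogonal basis for $L_x$, with squared norms $\prod_{\mathcal I}v'_{x_i}$. Their images under $A$ are orthogonal for $K_x$, with squared norms $\prod_{\mathcal I}v_{x_i}$. This gives~\eqref{eq-contr}.

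The quantities in~\eqref{eq-V} multiply over columns. The bounds~\eqref{eq-sup} follow from $V_1$, and from $V_2$ with Cauchy--Schwarz.

It suffices to check the first bound of~\eqref{eq-cross} for one column. Consider the ratio $\sum_y\sK(x,y)\sA(y,z)^2/\sL(x,z)$. If $\sA(\cdot,z)\ge0$, it is at most $\max_y\sA(y,z)\le V_1\sL(x',z)$. Otherwise the two entries of $\sA(\cdot,z)$ are $\alpha<0<\beta$, and the ratio equals $\alpha+\beta+|\alpha\beta|/\sL(x,z)$. It is then largest at the $x^*$ minimizing $\sL(\cdot,z)$, where it is at most $V_3\sL(x^*,z)\le V_3\sL(x',z)$. The second bound follows from
\[
\|A(\phi\psi)\|_x\le\sum_z|\phi(z)\psi(z)|\,\|A(\cdot,z)\|_x
\]
and Cauchy--Schwarz.
\end{proof}

We also need a standard consequence of $r\log r-r+1\ge(r-1)^2/(2\max(1,r))$. If $r$ is a probability density with respect to $\mu$, with relative entropy at most $e$, then for $0<s\le1$
\begin{equation}\label{eq-ent}
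\mu\big[(r-1)^2\one_{r\le2}\big]\le4e,\qquad \mu\big[r\one_{r>1+s}\big]\le8e/s^2 .
\end{equation}
Splitting at $r=2$ gives, for every $\psi$,
\begin{equation}\label{eq-ent2}
|\mu(r\psi)-\mu\psi|\le2\sqrt{e\,\mu\psi^2}+8e\|\psi\|_\infty .
\end{equation}

\section{Positivity of a signed permanent}

Let $J$ be the $N\times N$ matrix with all entries $1/N$.

\begin{lemma}\label{lem-per}
There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge2$ and $N\ge\Lambda^{C_0}$. Let $W$ be a real $N\times N$ matrix with zero row and column sums, entries $|W_{ij}|\le\Lambda/N$, and operator norm at most $\sigma=1-1/\Lambda$. Then $\per(J+W)>0$.
\end{lemma}

\begin{proof}
Let $m_k$ be the sum of the permanents of all $k\times k$ submatrices of $W$, with $m_0=1$. Then
\[
\frac{N^N}{N!}\per(J+W)=\sum_{k=0}^Nw_km_k,\qquad w_k=\frac{N^k(N-k)!}{N!}=\prod_{i<k}\Big(1-\frac iN\Big)^{-1}.
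\]
Put $r=1+1/(2\Lambda)$, so that $r\sigma\le1-1/(2\Lambda)$. We split the sum at $k_0=\lfloor N/(3C_1\Lambda^9)\rfloor$, where $C_1\ge1$ is an absolute constant that appears below.

\emph{Low orders.} The indicator that a sequence $i\in[N]^k$ is injective equals $\sum_{\alpha\in S_k}\sgn(\alpha)\one_{i\circ\alpha=i}$. Therefore
\[
k!\,m_k=\sum_{\alpha,\beta\in S_k}\sgn(\alpha\beta)\sum_{i\circ\alpha=i,\ j\circ\beta=j}\ \prod_{e=1}^kW_{i_ej_e}.
\]
We view $(\alpha,\beta)$ as a bipartite multigraph. Its edges are $1,\dots,k$, and its two classes of vertices are the cycles of $\alpha$ and of $\beta$. The weight of a graph is the product of the weights of its components, and it vanishes if some vertex has degree 1.

There are $(2l-1)!$ pairs whose graph is a single cycle of length $2l$, and each has weight $\operatorname{tr}(W^TW)^l$. The exponential formula gives, as formal power series,
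\[
\sum_km_ks^k=\Big(\sum_jd_js^j\Big)\Big(\sum_lh_ls^l\Big),\qquad
\sum_jd_js^j=\exp\sum_{l\ge1}\frac{s^{2l}\operatorname{tr}(W^TW)^l}{2l}.
\]
Here $d_j\ge0$ and $d_0=h_0=1$. The number $l!\,h_l$ is the total weight of the graphs with $l$ edges, minimum degree at least 2, and no component that is a cycle.

Such a graph has $v$ vertices of degree at least 3, joined by $n$ chains whose interior vertices have degree 2. With $g=n-v$, the inequality $2n\ge3v$ gives $1\le g\le l$, $v\le2g$ and $n\le3g$.

Summing over the interior indices of a chain of length $k$ gives an entry of an alternating product of $k$ factors $W$ and $W^T$. This entry is at most $\Lambda/N$ in absolute value if $k=1$. If $k\ge2$ it is at most $\Lambda^2\sigma^{k-2}/N$, because the rows and columns of $W$ have Euclidean norm at most $\Lambda/\sqrt N$. Both bounds are below $4\Lambda^2\sigma^k/N$. The weight of the graph is thus at most $N^{-g}(4\Lambda^2)^n\sigma^l$ in absolute value.

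The chains can be numbered and oriented in $2^nn!$ ways. After this, the pair $(\alpha,\beta)$ is determined by four data:
\begin{itemize}
\item the lengths of the chains;
\item the order in which the edge labels are read ($l!$ choices);
\item a permutation of the $2n$ chain ends with $v$ cycles (at most $4^n(2n)!/v!$ choices, as one sees by writing the cycles in a row in all $v!$ orders);
\item the class of each of these cycles ($2^v$ choices).
\end{itemize}
Since $\sum_{k\ge1}(r\sigma)^k\le2\Lambda$, the graphs with given $(n,v)$ contribute at most
\[
\frac{2^v4^n(2n)!}{2^nn!\,v!}\,(8\Lambda^3)^nN^{-g}\le(128\Lambda^3)^n\Big(\frac nN\Big)^g
\]
to $\sum_l|h_l|r^l$. Consequently, for a suitable absolute $C_1$,
\[
\sum_{l=1}^{k_0}|h_l|r^l\le\sum_{g=1}^{k_0}\Big(\frac{C_1\Lambda^9g}{N}\Big)^g\le\frac12 .
\]
For $j+l\le k_0$ we have $w_{j+l}/w_j\le(1-k_0/N)^{-l}\le r^l$. Hence
\[
\sum_{k\le k_0}w_km_k\ge\frac12\sum_{j\le k_0}w_jd_j\ge\frac12 .
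\]

\emph{High orders.} Write a singular value decomposition $W=\sum_is_i\phi_i\psi_i^T$ with $s_i>0$. The vectors $\phi_i,\psi_i$ have zero sum. With independent standard complex Gaussians $\mathbf g_i$, put
\[
\mathbf u=\sum_i\sqrt{s_i}\,\mathbf g_i\phi_i,\qquad \mathbf v=\sum_i\sqrt{s_i}\,\mathbf g_i\psi_i,\qquad \mathbf S=\sum_is_i|\mathbf g_i|^2=\|\mathbf u\|_2^2=\|\mathbf v\|_2^2 .
\]
Wick's formula gives $m_k=\mathbb E\,e_k(\mathbf u)\overline{e_k(\mathbf v)}$, where $e_k$ is the elementary symmetric polynomial.

As $\mathbf u$ has zero sum, the AM--GM inequality gives $\prod_i|1+\zeta\mathbf u_i|^2\le(1+|\zeta|^2\mathbf S/N)^N$. By Cauchy's estimate,
\[
|e_k(\mathbf u)|^2\le\Big(\frac{\mathbf S}N\Big)^k\inf_{x>0}\frac{(1+x)^N}{x^k}\le(N+1)\binom Nk\Big(\frac{\mathbf S}N\Big)^k,
\]
and the same holds for $\mathbf v$. Using $\sum_is_i\le\Lambda\sqrt N$ and $rs_i\le1-1/(2\Lambda)$, we obtain
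\[
w_k|m_k|\le(N+1)\frac{\mathbb E\mathbf S^k}{k!}\le\frac{N+1}{r^k}\,\mathbb Ee^{r\mathbf S}
=\frac{N+1}{r^k}\prod_i\frac1{1-rs_i}\le\frac{N+1}{r^k}\,e^{3\Lambda^2\sqrt N}.
\]
The sum over $k>k_0$ is smaller than $1/2$ when $N\ge\Lambda^{C_0}$ and $C_0$ is large enough.
\end{proof}

\section{Stability of the variance gap}

Let $\theta$ and $\rho_x$ be probability vectors on $\{0,1\}^D$, and put $\rho=\sum_x\theta_x\rho_x$ and $\nu=\sum_x\theta_xL_x$. For a non-zero function $u\ge0$, define the tilted laws and their mean entropy by
\[
L_x^u(z)=\frac{u(z)L(x,z)}{L_xu},\qquad H(u)=\sum_x\theta_x\KL(L^u_x\|L_x).
\]
When $Au>0$, we also define
\[
B(y,z)=\frac{A(y,z)u(z)}{(Au)(y)},\qquad \pi(z)=\sum_y\frac{\rho(y)A(y,z)}{(Au)(y)},\qquad \Gamma_u(f)=\rho\big[Bf^2-(Bf)^2\big].
\]
Then $B\one=\one$ and $(\rho B)(z)=u(z)\pi(z)$.

A dataset with distant clusters can make $\Gamma_u(f)$ exponentially small in $D$ compared with the overall variance of $f$. For this reason we compare it with the variance \emph{given the true row}.

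\begin{lemma}\label{lem-stab}
Assume $\lambda<1$. There is $\tau>0$, depending only on $\lambda$, such that the following holds with $E=\tau^2/R$. If $\sum_x\theta_x\KL(\rho_x\|K_x)\le E$ and $H(u)\le E$, then $Au>0$, and for all $y,z$ and real $f$,
\begin{gather}
\tfrac12\nu(z)\le(Au)(y)\,\pi(z)\le2\nu(z),\label{eq-pi}\\
\Gamma_u(f)\ge\frac{1-\lambda}2\sum_x\theta_x\Var_{L^u_x}f.\label{eq-gap}
\end{gather}
\end{lemma}

\begin{proof}
In this proof the constants are absolute, $s=(1-\lambda)/4$, and $\tau\le s$ is small. Put
\[
e_x=\KL(\rho_x\|K_x)+\KL(L_x^u\|L_x),\qquad \sigma_x^2=\Var_{L_x^u}f,
\]
so that $\sum_x\theta_xe_x\le2\tau^2/R$. If $f$ is constant on the support of $u$, both sides of~\eqref{eq-gap} vanish and we replace $f$ by 0. Otherwise we scale $f$ so that $\sum_x\theta_x\sigma_x^2=1/R$.

By Markov's inequality, some word $o$ satisfies $e_o\le6\tau^2/R$ and $\sigma_o^2\le3/R$. The statement is unchanged by scaling $u$ and adding a constant to $f$. We may therefore assume $L_ou=1$ and $L_o(uf)=0$. Then $L_o(uf^2)\le3/R$, and~\eqref{eq-ent} gives
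\begin{equation}\label{eq-tail}
L_o(u\one_{u>1+s'})\le\frac{C\tau^2}{Rs'^2}\qquad(0<s'\le1).
\end{equation}

\emph{Uniform bounds.} Split $u-1$ according to whether $u\le2$. Then~\eqref{eq-sup} at $x=o$ and~\eqref{eq-ent} give $\|Au-1\|_\infty\le C\tau$. In particular $Au>0$, and both $g=1/Au$ and $\ell_x=L_xu=K_xAu$ are $1+O(\tau)$.

Also by~\eqref{eq-sup}, we have $\|A(uf^2)\|_\infty\le3$ and
\[
\|A(uf)\|_\infty\le\sqrt{2R\,L_o(uf^2)}+R\sqrt{L_o(uf^2)\,L_o(u\one_{u>2})}\le C .
\]
The means $L_x^uf=K_xA(uf)/\ell_x$ are therefore bounded. Set
\[
f_x=f-L^u_xf,\qquad F_x=A(uf_x),\qquad G_x=A(uf_x^2).
\]
The functions $F_x$ and $G_x$ are bounded by $C$, with $K_xF_x=0$ and $K_xG_x=\ell_x\sigma_x^2$.

\emph{Mean square bounds.} We claim that for every $x$,
\begin{equation}\label{eq-three}
\|F_x\|_x\le\Big(\sqrt{\lambda(1+s)}+\frac{C\tau}s\Big)\sqrt{\ell_x}\,\sigma_x,\qquad
\|G_x\|_x\le C\sigma_x,\qquad \|Au-\ell_x\|_x\le C\sqrt{e_x}.
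\end{equation}
In each case we split the function to which $A$ is applied. One part is handled by~\eqref{eq-contr}, and the other by~\eqref{eq-cross} with $x'=o$.

Since $F_x$ is centered, its norm is its standard deviation. The part of $uf_x$ on $\{u\le1+s\}$ contributes at most $\sqrt{\lambda(1+s)\ell_x}\,\sigma_x$. For the rest, take $\phi=\sqrt uf_x$ and $\psi=\sqrt u\,\one_{u>1+s}$, and use~\eqref{eq-tail}.

For $G_x$, let $\mathcal S=\{u>2\}\cup\{|f|>1\}$. Outside $\mathcal S$ we have $uf_x^2\le C$, so this part has squared norm at most $CL_x(uf_x^2)$. On $\mathcal S$, take $\phi=\sqrt uf_x$ and $\psi=\phi\one_{\mathcal S}$, and note that
\[
L_o\psi^2\le2L_o(uf^2)+CL_o(u\one_{\mathcal S})\le C/R .
\]

For $Au-\ell_x=A(u-\ell_x)$, the part on $\{u\le2\ell_x\}$ has squared norm at most $Ce_x$ by~\eqref{eq-ent}. The complement lies in $\{u>3/2\}$. There we take $\phi=\psi=\sqrt{u-\ell_x}$, which gives a squared norm of at most $R\cdot Ce_x\cdot C\tau^2/R$. This proves~\eqref{eq-three}.

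\emph{Conclusion.} Combining~\eqref{eq-ent2} with the last bound of~\eqref{eq-three}, we get for every $\psi$
\begin{equation}\label{eq-change}
\Big|\rho_x(g\psi)-\frac{K_x\psi}{\ell_x}\Big|\le C\big(\sqrt{e_x}\,\|\psi\|_x+e_x\|\psi\|_\infty\big).
\end{equation}
First take $\psi=A(\cdot,z)$. Lemma~\ref{lem-quot} gives $\sum_x\theta_x\|\psi\|_x^2\le R\nu(z)^2$ and $\|\psi\|_\infty\le R\nu(z)$. Averaging~\eqref{eq-change} over $x$ yields $\pi(z)=(1+O(\tau))\nu(z)$, which implies~\eqref{eq-pi}.

Next, adding a constant to $f$ does not change $Bf^2-(Bf)^2$. This function therefore equals $gG_x-g^2F_x^2$ for every $x$. Apply~\eqref{eq-change} to $G_x$ and to $F_x^2$, using $g\le1+C\tau$ and $\|F_x^2\|_x\le C\sigma_x$. We obtain
\[
\rho_x\big[Bf^2-(Bf)^2\big]\ge\Big(1-(1+C\tau)\big(\sqrt{\lambda(1+s)}+C\tau/s\big)^2\Big)\sigma_x^2-C(\sqrt{e_x}\,\sigma_x+e_x).
\]
By Cauchy--Schwarz, the last term averages to at most $C\tau/R$. Since $1-\lambda(1+s)\ge\frac34(1-\lambda)$, a small enough $\tau$ gives~\eqref{eq-gap}.
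\end{proof}

\section{Proof of the upper bound in theorem~\ref{theo-main}}\label{app-upper}

We keep the value of $E$ from Lemma~\ref{lem-stab}, and put $\Lambda=8R/(1-\lambda)$.

\begin{lemma}\label{lem-row}
Assume $\lambda<1$ and $N\ge\Lambda^{C_0}$. If $c/N=\rho=\sum_x\theta_x\rho_x$ with $\sum_x\theta_x\KL(\rho_x\|K_x)\le E$, then for every $c'$
\[
T(c,c')\ge-\exp\big(-(1-\lambda)EN/2\big).
\]
\end{lemma}

\begin{proof}
Let $\rho'=c'/N$, and let $\mathcal U$ be the compact set of probability vectors $u$ with $H(u)\le E$. By Lemma~\ref{lem-stab}, the function $\Phi(u)=\rho\log Au$ is continuous on $\mathcal U$. We claim that some $u\in\mathcal U$ satisfies
\begin{equation}\label{eq-alt}
\rho B=\rho'\qquad\text{or}\qquad \rho'\log u-\Phi(u)\ge(1-\lambda)E/2 .
\end{equation}

Let $\beta$ be the mixture of $\rho'$ and the uniform vector with weights $1-\eta$ and $\eta>0$. The function $\beta\log u-\Phi(u)$ is invariant under scaling of $u$, and it attains its maximum on $\mathcal U$ at a positive vector $u=e^\xi$. The gradient of $\xi\mapsto\Phi(e^\xi)$ is $\rho B$, and its Hessian is $\Gamma_u$. If $H(u)<E$, the first-order condition is $\rho B=\beta$.

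Suppose instead that $H(u)=E$. For $0\le s\le1$,
\[
H(u^s)=\int_0^sr\sum_x\theta_x\Var_{L_x^{u^r}}(\xi)\,dr\le E .
\]
So all the normalized vectors $u^s$ lie in $\mathcal U$, and maximality at $s=1$ gives $\beta\xi\ge\rho B\xi$. By~\eqref{eq-gap},
\[
\beta\xi-\Phi(u)\ge\rho B\xi-\Phi(u)=\int_0^1r\,\Gamma_{u^r}(\xi)\,dr\ge\frac{1-\lambda}2E .
\]
As $u\le1$, we have $\beta\log u\le(1-\eta)\rho'\log u$. Letting $\eta\to0$ along a convergent subsequence proves~\eqref{eq-alt}.

\emph{Second alternative.} Let $\zeta$ be a complex function of modulus 1. The AM--GM inequality, followed by $\Gamma_u\ge0$ for the real and imaginary parts of $\zeta$, gives
\[
\prod_y|(B\zeta)(y)|^{2c(y)}\le\big(\rho|B\zeta|^2\big)^N\le\big(\rho B|\zeta|^2\big)^N=1 .
\]
Substitute $u\zeta$ for $\zeta$ in~\eqref{eq-T} and apply Cauchy's estimate. This gives $|T(c,c')|\,u^{c'}\le e^{N\Phi(u)}$, which is the required bound.

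\emph{First alternative.} Here $\rho'=u\pi$, so $u$ and $\rho'$ have the same support by~\eqref{eq-pi}. List the entries of $c$ and $c'$ as words $y_1,\dots,y_N$ and $z_1,\dots,z_N$, and define $W$ by
\[
(J+W)_{ij}=\frac{B(y_i,z_j)}{N\rho'(z_j)}=\frac{A(y_i,z_j)}{N\,(Au)(y_i)\,\pi(z_j)} .
\]
Since $T(c,c')\prod_zc'(z)!=\per[A(y_i,z_j)]$, the number $T(c,c')$ has the sign of $\per(J+W)$.

The row and column sums of $W$ vanish, because $B\one=\one$ and $\rho B=\rho'$. By~\eqref{eq-pi} and~\eqref{eq-sup}, we have $|W_{ij}|\le(2R+1)/N\le\Lambda/N$. Moreover $\nu\le RL_x$ and $L_xu\le\max Au$, so~\eqref{eq-pi} gives $\rho'\le2RL_x^u$ for every $x$. If $\rho'f=0$, then~\eqref{eq-gap} yields
\[
\rho'f^2-\rho(Bf)^2=\Gamma_u(f)\ge\frac{1-\lambda}{4R}\,\rho'f^2 .
\]
The matrix $W$ centers a vector, averages it over the indices $j$ with equal $z_j$, and then applies $B$. Hence $\|W\|\le\sqrt{1-2/\Lambda}\le1-1/\Lambda$, and Lemma~\ref{lem-per} gives $T(c,c')>0$.
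\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $t$ and put $\theta=t/N$. Write $\mathbf c=\sum_x\mathbf c_x$, where $\mathbf c_x$ counts the reports of the users whose true row is $x$. These vectors are independent multinomials. Let $\rho_x=c_x/t_x$, with $\rho_x=K_x$ if $t_x=0$.

The arrays $(c_x)_x$ with $\sum_x\theta_x\KL(\rho_x\|K_x)\le E$ contribute at most $(N+1)^{2^D}e^{-(1-\lambda)EN/2}$ to~\eqref{eq-neg}, by Lemma~\ref{lem-row}.

For the other arrays, note that $T(c,\cdot)$ is the convolution of the rows $T(c_x,\cdot)$, where~\eqref{eq-T} is used with $t_x$ users. By~\eqref{eq-contr}, the operator $A^{\otimes t_x}$ is a contraction from $L^2(L_x^{\otimes t_x})$ to $L^2(K_x^{\otimes t_x})$. Applying it to the sign of $T(c_x,\cdot)$, viewed as a symmetric function of $t_x$ words, gives
\[
\mathbb P(\mathbf c_x=c_x)\,\|T(c_x,\cdot)\|_1^2\le1 .
\]
We also have the standard bound $\mathbb P(\mathbf c_x=c_x)\le e^{-t_x\KL(\rho_x\|K_x)}$. Each such array therefore contributes at most
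\[
\prod_x\mathbb P(\mathbf c_x=c_x)^{1/2}\le e^{-EN/2},
\]
and there are at most $(N+1)^{4^D}$ arrays. Altogether,
\[
\Delta_{N,D}\le2(N+1)^{4^D}\exp\left(-\frac{(1-\lambda)\tau^2N}{2V^D}\right).
\]
For $N\ge C^D$ with $C$ large, the hypothesis $N\ge\Lambda^{C_0}$ holds and the prefactor is absorbed in the exponential.
\end{proof}

\section{Lower bounds}

\subsection{Complex input distributions}

For a complex vector $\zeta$, let $\Mult(\zeta)$ be the vector with entries $\binom Nt\zeta^t$. Its $\ell_1$ norm is $\|\zeta\|_1^N$. Let $S$ be an optimal converter, and put
\[
\mathcal G(\zeta)=\Mult(\zeta L)-\Mult(\zeta K)S=\sum_t\Mult(\zeta)(t)\,(Q_t-P_tS).
\]
The two expressions are polynomials that agree on non-negative vectors, hence everywhere. They give
\begin{equation}\label{eq-G}
\|\zeta L\|_1^N-\|\zeta K\|_1^N\le\|\mathcal G(\zeta)\|_1\le\min\big(2\Delta_{N,D}\|\zeta\|_1^N,\ \|\zeta L\|_1^N+\|\zeta K\|_1^N\big).
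\end{equation}
Along any complex line, $\log\|\mathcal G\|_1$ is subharmonic.

We also have $\Delta_{N,D}\ge\Delta_{N,1}$. Indeed, one-column reports can be padded with perturbed zeros, converted, and projected back on the first column.

If the row $y$ of $\sA$ has a negative entry, take $D=1$ and let $\zeta$ be the row $y$ of $\sK^{-1}$. Then $\|\zeta\sK\|_1=1<\|\zeta\sL\|_1$, and~\eqref{eq-G} gives
\begin{equation}\label{eq-crude}
\Delta_{N,D}\ge\Delta_{N,1}\ge e^{-CN}\qquad(N\ge1).
\end{equation}

\subsection{Proof of the lower bound in theorem~\ref{theo-main}}\label{app-lower}

By~\eqref{eq-crude}, we may assume that $D$ is large. We will find a word $x$ and a complex vector $w$ with zero sum such that
\begin{gather}
\|K_x+sw\|_1,\ \|L_x+swA\|_1\le1+C/R\qquad\text{for all complex }|s|\le2,\label{eq-growth}\\
\|L_x+wA\|_1\ge\|K_x+w\|_1+C^{-D}.\label{eq-viol}
\end{gather}
To check~\eqref{eq-growth}, we use the triangle inequality or the bound $\|\mu+h\|_1^2\le1+\sum|h|^2/\mu$. The latter holds for a positive probability vector $\mu$ and a vector $h$ with zero sum. We write $\one_y$ for the point mass at $y$.

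\emph{Case $V=V_1$.} Choose $x,y,z$ attaining $V_1$ in the first $D-1$ columns. The matrix $\sA$ has entries of both signs, so the last column can be chosen to give $A(y,z)\le-\kappa R\,L(x,z)$. Let $w=\gamma(\one_y-K_x)$ with $\gamma=2/(\kappa R)\le1$.

Then $K_x+w$ is a probability vector, whereas the entry $z$ of $L_x+wA$ is at most $-L(x,z)$. The entries of $L_x+wA$ sum to 1, so~\eqref{eq-viol} holds. Finally, $\|w\|_1\le2\gamma$ and $\sum|wA|^2/L_x\le\gamma^2R$, which gives~\eqref{eq-growth}.

\emph{Case $V=V_2>V_1$.} Choose $x,y$ attaining $V_2$ in every column. Let $w=i\gamma(\one_y-K_x)$ with $\gamma=16/R$. The bound~\eqref{eq-growth} follows as before.

The function $\phi=A(y,\cdot)/L_x-1$ satisfies $L_x\phi^2=R-1$. For large $D$ we have $\gamma|\phi|\le\gamma(V_1^D+1)\le1$ and $R\ge4$. Hence
\[
\|L_x+wA\|_1=L_x\sqrt{1+\gamma^2\phi^2}\ge1+\frac{\gamma^2(R-1)}3\ge1+4\gamma,
\]
whereas $\|K_x+w\|_1\le1+2\gamma$.

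\emph{Case $V=V_3>V_1$.} Choose $x,z$ attaining $V_3$ in every column. The function $\phi=A(\cdot,z)/L(x,z)-1$ satisfies $K_x\phi=0$ and $K_x\phi^2=R-1$. Let
\[
w(y)=-\frac{2K(x,y)\phi(y)}{R-1}.
\]
Since $|\phi|\le V_1^D+1$, the vector $K_x+w$ is a probability vector for large $D$. The entry $z$ of $L_x+wA$ equals $-L(x,z)$, which gives~\eqref{eq-viol}. By duality from~\eqref{eq-contr}, we have $\sum(wA)^2/L_x\le\sum w^2/K_x=4/(R-1)$, which gives~\eqref{eq-growth}.

\emph{Interpolation.} Put $\zeta_s=\one_x+swK^{-1}$ and $M(r)=\max_{|s|=r}\|\mathcal G(\zeta_s)\|_1$. We have $\|wK^{-1}\|_1\le C^D$. There is thus a radius $r=C^{-D}<1$ such that $\|\zeta_s\|_1\le1+1/R$ for $|s|\le r$. For $N\ge C^D$, the bounds~\eqref{eq-G}, \eqref{eq-growth} and~\eqref{eq-viol} give
\[
M(r)\le2\Delta_{N,D}\,e^{N/R},\qquad M(1)\ge1,\qquad M(2)\le2e^{CN/R}.
\]
Hadamard's three-circles inequality states that $M(1)\le M(r)^\omega M(2)^{1-\omega}$, with $\omega=\log2/\log(2/r)\ge\kappa/D$. Taking logarithms yields $\log(1/\Delta_{N,D})\le CDN/R$. \qed

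\subsection{Proof of item 3 of theorem~\ref{theo-regimes}}\label{app-poly}

It suffices to treat $D=1$. Let $\zeta_s=(1-s,s)$ with $s=\alpha+i\beta$. For $\alpha$ near $[0,1]$ and $\beta$ small,
\[
\|\zeta_s\sK\|_1=1+\frac{\beta^2}{2\mathcal V(\alpha)}+O(\beta^4),\qquad
\mathcal V(\alpha)=\alpha(1-\alpha)+(1-\alpha)v_0+\alpha v_1 .
\]
The same holds for $\sL$, with $\mathcal V'$ built from $v_0',v_1'$.

If $\lambda>1$, choose $\alpha\in(0,1)$ with $\mathcal V(\alpha)>\mathcal V'(\alpha)$, and take $\beta=N^{-1/2}$. The left side of~\eqref{eq-G} has a positive limit, and $\|\zeta_s\|_1^N$ stays bounded. Hence $\liminf\Delta_{N,1}>0$.

Now let $\lambda=1$. The roots of $\mathcal V$ are $-p/(q-p)$ and $(1-p)/(q-p)$, and they determine $(p,q)$. So $\mathcal V\ne\mathcal V'$, and after exchanging the roles of 0 and 1 if necessary, $v_0=v_0'$ and $v_1<v_1'$.

Fix a small $\eta>0$ and take $s=\eta(-1+i)N^{-1/2}$. Then $\mathcal V(\alpha)-\mathcal V'(\alpha)=\eta(v_1'-v_1)N^{-1/2}$. For large $N$, the left side of~\eqref{eq-G} is at least $\kappa\eta^3N^{-1/2}$.

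On the other hand, $\|\mathcal G(\zeta_s)\|_1$ is at most $C$ on the disc $|s|\le N^{-1/2}$, and at most $2\Delta_{N,1}$ on its radius $[0,N^{-1/2}]$. The two-constants inequality in the slit disc gives
\[
\kappa\eta^3N^{-1/2}\le C(2\Delta_{N,1})^{\omega(\eta)}.
\]
Here $\omega(\eta)$ is the harmonic measure of the slit $[0,1]$ in the unit disc, seen from $\eta(-1+i)$. It tends to 1 as $\eta\to0$, so $\Delta_{N,1}\ge N^{-1/2-o(1)}$. \qed

\subsection{Proof of theorem~\ref{theo-few}}\label{app-few}

Let the bits $x,x'$ attain the maximum in the statement. One user has the value $x$ in the first $D-1$ columns and an unknown bit in the last column. All other users have the value $x'$ in every column.

Let $\mathcal S$ be the set of words whose first $D-1$ bits have a proportion of ones within $\eta$ of $\sL(x,1)$. The target report of the special user lies in $\mathcal S$ with probability tending to 1. If $\eta$ is small enough, Chernoff's bound and $N\le e^{hD}$ show that no other target report does, again with probability tending to 1.

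Given one source report of the unknown bit, we can simulate all the other bits, form the source histogram and convert it. We then output the last bit of the unique report in $\mathcal S$, or 0 if there is no unique such report. This converts a single one-column report with error at most $\Delta_{N,D}+o(1)$. Finally, $\Delta_{1,1}>0$ by~\eqref{eq-crude}. \qed

\end{document}
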